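# Quickest Change Detection with a Finite-State Censoring Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless censoring sensor loses a constant factor in minimax detection delay. We determine how much of this loss is recovered by a time-invariant sensor with $M$ memory states and no feedback, when it may transmit a fixed fraction of the observations taken before a false alarm. The log-likelihood ratio is assumed to have no point mass and a finite post-change second moment. For every fixed $M$, we find the excess over the unconstrained delay up to constant factors as the average run length grows. It is given by the $(M-1)$-fold iterate of a map formed from the two receiver operating characteristic (ROC) curves of one observation. In particular, one bit of memory removes the first-order loss if the log-likelihood ratio is unbounded, and no fixed memory does so if it is bounded. For a class that includes Gaussian mean shifts, we find the exact leading constant. Under a Hölder condition, we also find to first order how many states keep the excess bounded.

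## I. Introduction

In quickest change detection, the law of a data stream switches from $P$ to $Q$ at an unknown time, and a decision maker must raise an alarm soon afterwards. The minimax formulations of Lorden [2] and Pollak [3] require the average run length (ARL) to a false alarm to be at least $\gamma$. The smallest delay is then asymptotic to
$$n=\frac{\ln\gamma}{I},$$
where $I$ is the Kullback–Leibler (K-L) divergence of $Q$ from $P$.

Ren, Chen, Johansson and Shi [1] studied this problem for a wireless sensor that may transmit only a fraction $\epsilon$ of its pre-change observations. Their sensor has neither memory nor feedback. They showed that it is asymptotically optimal to maximize the K-L divergence after censoring and to run CuSum at the decision maker. When the likelihood ratio has no point mass, this divergence is smaller than $I$, so the delay exceeds $n$ by a constant factor.

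Other architectures avoid this loss. DE-CuSum [4] controls sampling with a real-valued statistic and stays within an additive constant of CuSum. CuSum-AC [5] is first-order optimal and uses feedback from the decision maker. The schemes in [6], [7] accumulate log-likelihood ratios at the sensors. These results do not say what a few bits of memory can achieve without feedback.

This paper answers that question. Let $\Delta_M$ be the optimal delay of an $M$-state sensor minus $n$. Let $H$ be the composition of the two ROC curves of one observation, and put
$$\Psi_M=\frac1{H^{M-1}(1/n)},$$
where the power denotes iteration. Fix $\epsilon\in(0,1)$, and assume that the log-likelihood ratio has no point mass and a finite second moment under $Q$. The contributions, valid for both delay criteria, are as follows.

1. For fixed $M$, we have $\Delta_M\asymp\Psi_M$ (Theorem III.1). The lower bound covers all randomized time-invariant sensors and all stopping rules. Two states attain the delay $(1+o(1))n$ exactly when the log-likelihood ratio is unbounded.

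2. If $H(x)/x$ is unbounded and slowly varying at zero, then $\Delta_M\sim K(\epsilon)\Psi_M$ for fixed $M\ge2$ (Theorem III.2). The constant $K(\epsilon)$ is determined by the optimization problem of [1]. For a change from $\mathcal N(0,1)$ to $\mathcal N(m,1)$ with $m>0$,
$$\Delta_M\sim K(\epsilon)\,\frac{2\ln\gamma}{m^2}\exp\Big(2(M-1)^2m^2-2(M-1)m\sqrt{2\ln\ln\gamma}\Big).$$

3. Under a Hölder condition, we find the first-order growth of the number of states needed for a bounded excess (Theorem III.3). For the Gaussian shift it is $\sqrt{2\ln\ln\gamma}/(2m)$.

Several ideas come from earlier work. Censoring is due to Rago, Willett and Bar-Shalom [8]. Hellman and Cover [9] solved finite-state hypothesis testing with infinitely many samples, where two states suffice if the log-likelihood ratio is unbounded. We borrow their chain that moves only on extreme observations, and their method of sorting states by occupation ratios and comparing flows across cuts. Finite-sample testing was studied in [10], [11]; see also the survey [12]. To my recollection, errors of the form $e^{-c\sqrt{\ln n}}$ first appeared in Freedman's work on two-state Gaussian tests. Weighting change times by the probability that no false alarm has yet occurred is a standard device [13]. The new steps are a reduction from detection delay to state occupation with only $O(1)$ error, and a cut inequality for a chain that need not be near equilibrium.

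Section II gives the model and Section III proves the results. Section IV evaluates them in three examples, and Section V concludes.

*Notations:* Positive constants $c,C$ may change from line to line. They depend on $P,Q,\epsilon$ and on fixed auxiliary parameters, but not on $\gamma$, $M$ or the scheme. The symbols $O,o,\sim,\asymp$ refer to $\gamma\to\infty$ unless stated otherwise, and may depend on $M$ when $M$ is fixed.

## II. Problem Setup

### A. Minimax Detection with a Finite-State Sensor

The observations $X_1,X_2,\dots$ are independent, with law $P$ before time $\nu$ and law $Q$ from time $\nu$ on. The corresponding probability and expectation are $\mathbb P_\nu$ and $\mathbb E_\nu$, and $\nu=\infty$ means no change. Put $L=dQ/dP$, $\ell=\ln L$ and $I=E_Q\ell$. The following conditions, which [1] uses for Pollak's problem, are in force throughout. They imply $0<I<\infty$.

**Assumption 1.** $P$ and $Q$ are mutually absolutely continuous, $\ell(X)$ has no point mass, and $E_Q\ell^2<\infty$.

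An *$M$-state sensor* has a state $S_k\in\{1,\dots,M\}$ and a time-invariant rule
$$(S_k,\theta_k)=f(S_{k-1},X_k,W_k),\qquad\theta_k\in\{0,1\}.$$
The $W_k$ are i.i.d. randomizers. They, the initial state $S_0$ and the observations are mutually independent. The decision maker receives $X_k$ if $\theta_k=1$ and notices silence otherwise. Its information at time $k$, including any independent randomization, is $\mathcal F_k$, and its memory is unrestricted. The case $M=1$ is the model of [1].

A *scheme* is a sensor together with an $(\mathcal F_k)$-stopping time $T\ge1$. Both may depend on $\gamma$. For a fixed $\epsilon\in(0,1)$, the scheme is *admissible* if
$$\gamma\le\mathbb E_\infty T<\infty,\qquad \mathbb E_\infty\sum_{k=1}^T\theta_k\le\epsilon\,\mathbb E_\infty T.\tag{1}$$

**Remark 1.** The second condition bounds the long-run transmission rate when the system restarts after each false alarm. For $M=1$ it is the constraint of [1], by Wald's identity. With memory, the constraint has to refer to the run. Otherwise a sensor could transmit everything for far longer than $\gamma$, then fall silent forever and have long-run rate zero.

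Lorden's and Pollak's delays are
$$\mathcal D_L=\sup_\nu\operatorname*{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad \mathcal D_P=\sup_\nu\mathbb E_\nu[T-\nu+1\mid T\ge\nu].$$
The second supremum is over those $\nu$ with $\mathbb P_\infty(T\ge\nu)>0$. Without an energy constraint, both have minimum $n+O(1)$.

**Problem 1.** For $\mathcal D\in\{\mathcal D_L,\mathcal D_P\}$, find $\Delta_M=\inf\mathcal D-n$, where the infimum is over admissible $M$-state schemes.

Since $\mathcal D_P\le\mathcal D_L$, we prove lower bounds for $\mathcal D_P$ and upper bounds for $\mathcal D_L$. Every statement about $\Delta_M$ then holds for both.

### B. ROC Curves and Information Loss

Let $\varphi$ range over measurable functions with values in $[0,1]$. For $x\ge0$, define
$$\beta(x)=\sup\{E_Q\varphi:E_P\varphi\le x\},\qquad\alpha(x)=\sup\{E_P\varphi:E_Q\varphi\le x\},\qquad H=\beta\circ\alpha.$$
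Each $F\in\{\alpha,\beta,H\}$ is continuous and concave, increases strictly from $0$ to $1$ on $[0,1]$, and satisfies $F(x)>x$ on $(0,1)$. In particular $F$ is subadditive, and
$$F(tx)\ge tF(x)\quad(0\le t\le1),\qquad F(tx)\le tF(x)\quad(t\ge1).\tag{2}$$
As $x\downarrow0$, the ratio $H(x)/x$ increases to
$$\kappa=\frac{\operatorname{ess\,sup}L}{\operatorname{ess\,inf}L}\in(1,\infty].$$
For $n\ge1$ we have $1\le\Psi_{M+1}\le\Psi_M\le\Psi_1=n$. For fixed $M$,
$$\Psi_M\to\infty,\qquad\Psi_M/\Psi_{M+1}\to\kappa.\tag{3}$$

Suppose that an observation $x$ is replaced by one fixed symbol with probability $\varphi(x)$. The K-L divergence lost is
$$\lambda(\varphi)=E_Q[\varphi\ell]-E_Q\varphi\,\ln\frac{E_Q\varphi}{E_P\varphi}\ge0,$$
with $\lambda(\varphi)=0$ if $E_P\varphi=0$. A memoryless rule that sends $x$ with probability $\mu(x)$ therefore has rate and post-censoring divergence
$$\eta_\mu=E_P\mu,\qquad J_\mu=I-\lambda(1-\mu).$$

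Finally, if $Z$ is the log-likelihood ratio of any randomized function of $X$, then
$$E_QZ^2\le1+E_Q\ell^2.\tag{4}$$
Indeed, $E_QZ^2=E_P[e^ZZ^2]$, and $e^Z$ is a conditional $P$-expectation of $L$. The bound follows because $r(\ln^+r)^2$ is convex and $r\ln^2r\le1$ for $r\le1$.

## III. Main Results

We first construct a family of sensors and then prove bounds that apply to every sensor. The three theorems follow by comparing the two.

### A. The Ladder Sensor

Let $M\ge2$. Choose a memoryless rule $\mu$ with $\eta_\mu<1$, and numbers $x_1,\dots,x_{M-1},y_2,\dots,y_M$ in $(0,1/2]$. The *ladder sensor* starts in state 1 and acts as follows.

- From a state $i<M$, it moves to $i+1$ if $L(X_k)$ lies in the upper tail of $Q$-probability $x_i$.
- From a state $i>1$, it moves to $i-1$ if $L(X_k)$ lies in the lower tail of $Q$-probability $y_i$. If neither move applies, it stays.
- If $S_{k-1}=1$, it censors $X_k$ by the rule $\mu$. In every other state it sends $X_k$.

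The decision maker runs the CuSum procedure of [1] and does not need to know the state. It sets
$$Z_k=\begin{cases}\ell(X_k),&\theta_k=1,\\[2pt] \ln\dfrac{E_Q(1-\mu)}{E_P(1-\mu)},&\theta_k=0,\end{cases}\qquad T=\inf\Big\{k:\max_{1\le j\le k}\sum_{t=j}^kZ_t\ge\ln\gamma\Big\}.$$

**Lemma 1.** *Suppose that $t_i>0$ and $x_i\le\beta(t_i\alpha(y_{i+1}))$ for $1\le i<M$.*

*(a) We have $\gamma\le\mathbb E_\infty T<\infty$. The numbers $U_i=\mathbb E_\infty\#\{k\le T:S_{k-1}=i\}$ satisfy $U_{i+1}\le t_iU_i$.*

*(b) Start the sensor in any state, with all observations drawn from $Q$. Let $\tau$ be the first $k$ with $Z_1+\dots+Z_k\ge\ln\gamma$. Put $V_i=E\#\{k\le\tau:S_{k-1}=i\}$ and $V=E\tau$. Then $V<\infty$, and*
$$x_iV_i\le1+y_{i+1}V_{i+1}\quad(i<M),\tag{5}$$
$$V\le n+(1-J_\mu/I)V_1+C\sqrt V,\tag{6}$$
$$V-V_1\le n+C\quad\text{if }\mu\equiv0.\tag{7}$$
*Moreover, $\mathcal D_L$ is at most the largest value of $V$ over the starting states.*

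*Proof.* (a) Choose a level above 1 and above all the thresholds of the sensor, but below $\operatorname{ess\,sup}L$. A sufficiently long run of likelihood ratios above this level forces an alarm from any history. Hence $\mathbb E_\infty T<\infty$.

Under $\mathbb P_\infty$, the conditional mean of $e^{Z_k}$ is 1 in every state. Put $R_0=0$ and $R_k=(1+R_{k-1})e^{Z_k}$. Then $R_k-k$ is a martingale and $R_T\ge\gamma$. Optional stopping and Fatou's lemma give $\mathbb E_\infty T\ge\gamma$.

By the Neyman–Pearson lemma, the move $i+1\to i$ has $P$-probability $\alpha(y_{i+1})$. The move $i\to i+1$ has $P$-probability $\beta^{-1}(x_i)\le t_i\alpha(y_{i+1})$. A path starting at 1 makes the first move no more often than the second. Taking expectations gives $U_{i+1}\le t_iU_i$.

(b) First replace $\tau$ by $\tau\wedge k$. From any starting state, the moves $i\to i+1$ outnumber the reverse moves by at most one. This gives (5).

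The conditional mean of an increment $Z_j$ is $J_\mu$ in state 1 and $I$ elsewhere. The stopped sum is at most $\ln\gamma+(\sum_{j\le\tau\wedge k}Z_j^2)^{1/2}$. Optional stopping and (4) give
$$I(V-V_1)+J_\mu V_1\le\ln\gamma+C\sqrt V,$$
which is (6). In particular $V-V_1\le n+C\sqrt V$, while (5) gives $V_1\le(1+V-V_1)/x_1$. Thus $V$ is bounded uniformly in $k$, and we may let $k\to\infty$.

If $\mu\equiv0$, silent steps contribute zero. The transmitted observations are i.i.d. with law $Q$, because each transmission is decided before the observation is seen. Lorden's inequality [14] says that a random walk with increments distributed as $\ell$ under $Q$ has expected overshoot at most $E_Q(\ell^+)^2/I$ over every positive level. Wald's identity now gives (7).

Finally, given the whole past, $(T-\nu+1)^+$ is at most the passage time $\tau$ started at time $\nu$ from the state $S_{\nu-1}$. ∎

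### B. Bounds for an Arbitrary Sensor

On a silent step, the sensor can still record something about its observation in the next state. The first lemma shows that it cannot record everything. The following condition is needed only when $M$ grows.

**Assumption 2.** The distribution function of $\sqrt L$ under $P$ is Hölder continuous.

For $0<\sigma\le1$, let $b_M(\sigma)$ be the infimum of $\sum_{j=1}^M\lambda(\varphi_j)$ over nonnegative functions with $\sum_j\varphi_j\le1$ and $\sum_jE_P\varphi_j\ge\sigma$.

**Lemma 2.** *We have $b_M(\sigma)>0$. Under Assumption 2, $b_M(\sigma)\ge cM^{-C}$ for each fixed $\sigma$.*

*Proof.* Omit the indices with $E_P\varphi_j=0$, and put $a_j=E_Q\varphi_j/E_P\varphi_j$. Then
$$\lambda(\varphi_j)=E_P\big[\varphi_j\big(L\ln(L/a_j)-L+a_j\big)\big]\ge E_P\big[\varphi_j(\sqrt L-\sqrt{a_j})^2\big].$$
Since $\sqrt L$ has no point mass, there is $s>0$ such that every interval of length $2s$ has probability at most $\sigma/(2M)$ under its $P$-law. The function $\sum_j\varphi_j$ then has $P$-integral at least $\sigma/2$ over the set where $\min_j|\sqrt L-\sqrt{a_j}|>s$. The total loss is therefore at least $s^2\sigma/2$. Under Assumption 2, we can take $s=cM^{-C}$. ∎

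Now fix an admissible scheme with $\mathcal D_P<\infty$. Let $p$ and $q$ be the transition matrices of the sensor under $P$ and $Q$. Define
$$\varphi_{ij}(x)=\Pr\{f(i,x,W_1)=(j,0)\},\qquad\sigma_i=\sum_jE_P\varphi_{ij},\qquad\lambda_i=\sum_j\lambda(\varphi_{ij}).$$
Thus $\sigma_i$ is the pre-change probability of silence in state $i$, and $\lambda_i$ is the information lost there. Since $I-\lambda_i$ is a K-L divergence, $\lambda_i\le I$. Put
$$\Gamma=\mathbb E_\infty T,\qquad u_i=\Gamma^{-1}\mathbb E_\infty\#\{k\le T:S_{k-1}=i\}.$$
The row vector $u$ is a probability vector. The energy constraint reads
$$\sum_iu_i\sigma_i\ge1-\epsilon.\tag{8}$$
The number of exits from a set $A$ of states exceeds the number of entries by at most one. Hence
$$\sum_{i\in A}u_i\,p(i,A^c)\le\sum_{i\notin A}u_i\,p(i,A)+1/\gamma.\tag{9}$$

**Lemma 3.** *Fix $0<\delta<1/4$, and let $n_1=\lfloor(1-\delta)n\rfloor$. For $n\ge1$,*
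$$I(\mathcal D_P-n)\ge(1-\delta)\sum_i\lambda_i\sum_{t=0}^{n_1-1}(uq^t)_i-C.$$

*Proof.* We give the decision maker more information. Reveal every state $S_k$. Also reveal $X_k$ whenever an independent public coin of bias $\delta$ shows heads. Call the resulting filtration $(\mathcal G_k)$. Then $T$ is a $(\mathcal G_k)$-stopping time.

In this proof, $Z_k$ denotes the conditional log-likelihood ratio of the data revealed at step $k$. Its post-change mean in state $i$ is $I-(1-\delta)\lambda_i$, and it satisfies (4). Because of the coin,
$$\mathbb E_\infty[e^{Z_k/2}\mid\mathcal G_{k-1}]\le\rho_\delta:=1-\delta+\delta E_P\sqrt L<1.$$

Make the change time random by defining the probability measure
$$\bar{\mathbb P}(\nu=j,\ B)=\Gamma^{-1}\mathbb P_j(B\cap\{T\ge j\}).$$
Under this measure, $(S_{\nu-1+t})_{t\ge0}$ is a Markov chain with initial law $u$ and matrix $q$. Here the sensor is allowed to keep running after $T$. The delay $N=T-\nu+1$ satisfies $\bar{\mathbb E}N\le\mathcal D_P$.

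For $j\le T$, put $\Lambda_j=\sum_{t=j}^TZ_t$, and let $R=\sum_{j\le T}e^{\Lambda_j}$. For nonnegative $\mathcal G_T$-measurable variables $Y_j$, a change of measure gives
$$\bar{\mathbb E}Y_\nu=\Gamma^{-1}\mathbb E_\infty\sum_{j\le T}e^{\Lambda_j}Y_j.$$
In particular, $\bar{\mathbb E}R^{-1}=1/\Gamma$.

For $k\le j$, conditioning on $\mathcal G_{j-1}$ and then enlarging $\{T\ge j\}$ to $\{T\ge k\}$ gives
$$\mathbb E_\infty\big[e^{(\Lambda_j+\Lambda_k)/2};T\ge j\big]\le\mathbb E_\infty\big[e^{(Z_k+\dots+Z_{j-1})/2};T\ge k\big]\le\rho_\delta^{\,j-k}\,\mathbb P_\infty(T\ge k).$$
Since $\sqrt R\le\sum_{k\le T}e^{\Lambda_k/2}$, it follows that
$$\bar{\mathbb E}\sqrt{Re^{-\Lambda_\nu}}\le\Gamma^{-1}\mathbb E_\infty\sum_{j,k\le T}e^{(\Lambda_j+\Lambda_k)/2}\le\frac{1+\rho_\delta}{1-\rho_\delta}.$$
Apply Hölder's inequality with exponents $3$ and $3/2$ to $e^{-\Lambda_\nu/3}=R^{-1/3}(Re^{-\Lambda_\nu})^{1/3}$. This yields
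$$\bar{\mathbb E}\,e^{(\ln\gamma-\Lambda_\nu)/3}\le C.\tag{10}$$
By Jensen's inequality and Wald's identity for conditional means,
$$\ln\gamma-C\le\bar{\mathbb E}\Lambda_\nu=I\,\bar{\mathbb E}N-(1-\delta)\,\bar{\mathbb E}\sum_{t=0}^{N-1}\lambda_{S_{\nu-1+t}}.\tag{11}$$

It remains to replace $N$ by $n_1$ in the last sum. The conditional means of the increments are at most $I$. So if $N<n_1$, at least one of the following occurs:

- $\Lambda_\nu\le(1-\delta/2)\ln\gamma$. By (10), this has probability at most $C\gamma^{-\delta/6}$.
- The martingale of centered post-change increments exceeds $(\delta/2)\ln\gamma$ within $n_1$ steps. By Doob's inequality and (4), this has probability at most $C/n$.

Hence $\bar{\mathbb P}(N<n_1)\le C/n$, and
$$\bar{\mathbb E}\sum_{t<n_1}\lambda_{S_{\nu-1+t}}\le\bar{\mathbb E}\sum_{t<N}\lambda_{S_{\nu-1+t}}+In_1\bar{\mathbb P}(N<n_1)\le\bar{\mathbb E}\sum_{t<N}\lambda_{S_{\nu-1+t}}+C.$$
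Together with (11), this proves the lemma. ∎

We next bound the post-change occupation of the states. It helps to randomize the length of the time window. Let $n_0=\lfloor(1-2\delta)n\rfloor$ and $d=n_1-n_0$, and let $\xi$ be uniform on $\{n_0+1,\dots,n_1\}$. Define
$$v=E\sum_{t=0}^{\xi-1}uq^t,\qquad w=E[uq^\xi].$$
Then $v\ge u$, $\sum_iv_i\ge(1-2\delta)n$ and $vq-v=w-u$. Lemma 3 gives
$$I(\mathcal D_P-n)\ge(1-\delta)\sum_i\lambda_iv_i-C.\tag{12}$$
Put $r_i=v_i/u_i$, with $r_i=\infty$ if $u_i=0$, and relabel the states so that $r_1\le\dots\le r_M$. Let $\chi=(1-\epsilon)/4$, and let $k_0$ be the first index with $u_1+\dots+u_{k_0}\ge\chi$.

**Lemma 4.** *There is $c_0>0$ such that the following holds for all sufficiently large $\gamma$, uniformly over schemes with $M\le n$.*

*(a) Suppose that $k_0\le k<M$ and $r_k\le c_0n$. Put $g=\sum_{i\le k<j}v_iq_{ij}$. Then*
$$\frac g{r_k}\le H\Big(\frac g{r_{k+1}}\Big)+\frac C{n^2},\tag{13}$$
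$$\frac\chi{2r_k}\le H\Big(\frac\chi{2r_{k+1}}\Big)+\frac C{n^2}.\tag{14}$$

*(b) For all $k\ge k_0$, we have $r_k\ge c\,\Psi_{M-k+1}$.*

*Proof.* (a) Put $\zeta=\chi/6$ and $c_0=\zeta^2\delta/2$. For large $n$, we have $d\ge\delta n/2$ and $1/d\le\zeta$. Let $A=\{1,\dots,k\}$. Then $v(A)\le r_k\le\zeta^2d$.

For $n_0<t\le n_1$, the vector $uq^t$ has weight $1/d$ in $w$ and weight $(n_1-t)/d$ in $v$. The latter weight is below $\zeta$ for at most $\zeta d+1$ values of $t$. Therefore
$$w(A)\le\zeta+\frac1d+\frac{v(A)}{\zeta d}\le\frac\chi2.$$
Let $g'=\sum_{i\notin A}v_iq(i,A)$. Summing $vq-v=w-u$ over $A$ gives
$$g-g'=u(A)-w(A)\ge\chi/2.\tag{15}$$

Each transition probability is the expectation of a function of one observation with values in $[0,1]$. Thus $q(i,A^c)\le\beta(p(i,A^c))$ and $p(i,A)\le\alpha(q(i,A))$. By Jensen's inequality and the ordering of the $r_i$,
$$\frac g{r_k}\le\beta\Big(\sum_{i\in A}u_ip(i,A^c)\Big),\qquad\sum_{i\notin A}u_ip(i,A)\le\alpha\Big(\sum_{i\notin A}u_iq(i,A)\Big)\le\alpha\Big(\frac{g'}{r_{k+1}}\Big).$$
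Combine these with (9), the bound $g'\le g$ and the subadditivity of $\beta$. We obtain $g/r_k\le H(g/r_{k+1})+\beta(1/\gamma)$. Moreover,
$$\beta(1/\gamma)\le\gamma^{-1/2}+Q(L>\sqrt\gamma)\le C/n^2$$
by the second moment condition. This proves (13). By (15), $\chi/(2g)\le1$. Multiplying (13) by this number and using (2) gives (14).

(b) Choose $C_1\ge1$ larger than $\chi/(2c_0)$ and the constant in (14). We show by downward induction that
$$\frac\chi{2r_k}\le C_1\Big(1+\frac{M-k}n\Big)H^{M-k}(1/n).$$
If $r_k>c_0n$, this follows from $H^{M-k}(1/n)\ge1/n$. That case includes $k=M$, since $r_M\ge\sum_iv_i\ge n/2$. If $r_k\le c_0n$, use (14), the induction hypothesis, (2) and the bound $n^{-2}\le n^{-1}H^{M-k}(1/n)$. Since $M\le n$, part (b) follows. ∎

### C. The Order of the Excess Delay

Write $b_M=b_M((1-\epsilon)/2)$.

**Theorem III.1.** *Under Assumption 1, for every $\epsilon\in(0,1)$ and every fixed $M\ge1$,*
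$$\Delta_M\asymp\Psi_M.$$
*More precisely, for every $\delta>0$ there are $c,C>0$ such that, for all sufficiently large $\gamma$ and all $1\le M\le n$,*
$$c\,b_M\Psi_M-C\le\Delta_M\le Ce^{\delta M}\Psi_M.\tag{16}$$
*In particular, for fixed $M\ge2$, we have $\Delta_M=o(\ln\gamma)$ if and only if $\ell$ is essentially unbounded.*

*Proof.* For the lower bound, apply Section III-B with its parameter $\delta$ equal to $1/8$. By (8), the states with $\sigma_i\ge(1-\epsilon)/2$ have total $u$-mass at least $2\chi$, and each has $\lambda_i\ge b_M$. The states below $k_0$ have mass less than $\chi$. Hence, by Lemma 4,
$$\sum_i\lambda_iv_i\ge b_M\chi r_{k_0}\ge c\,b_M\Psi_{M-k_0+1}\ge c\,b_M\Psi_M.\tag{17}$$
Now apply (12).

For the upper bound with $M=1$, send each observation independently with probability $\epsilon$ and run CuSum on those received. The argument for (7) bounds the delay by $(n+C)/\epsilon$.

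Let $M\ge2$ and $n\ge4$. Put $\kappa_0=4H(1/4)>1$, choose $a\in[1/2,1)$ with $a^2\kappa_0>1$, and define
$$G(y)=\min\{1/4,\ a^2H(y)\}.$$
Set $y_M=1/n$ and $y_i=G(y_{i+1})$ for $i=M-1,\dots,1$. Use the ladder sensor with
$$\mu\equiv0,\qquad x_1=\epsilon(1-a)y_1,\qquad x_i=y_i/a\quad(1<i<M).$$
By (2), Lemma 1 applies with $t_1=\epsilon(1-a)$ and $t_i=a$ for $i>1$. It gives $\sum_{i\ge2}U_i\le\epsilon U_1$, so the scheme is admissible.

By (5), $x_iV_i\le1+ax_{i+1}V_{i+1}$ for $i\le M-2$. By (5) and (7), $x_{M-1}V_{M-1}\le1+V_M/n\le C$. Thus $x_1V_1\le C/(1-a)$, and (7) yields
$$\Delta_M\le\frac C{G^{M-1}(1/n)}.\tag{18}$$
Since $G$ is nondecreasing and $G(1/4)=1/4$, induction with (2) gives
$$G^k(1/n)\ge\min\{1/4,\ a^{2k}H^k(1/n)\}.\tag{19}$$
Taking $a$ close enough to 1 proves (16). The remaining assertions follow from Lemma 2 and (3), which gives $\Psi_M/n\to\kappa^{-(M-1)}$ for $M\ge2$. ∎

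**Remark 2.** The lower bound holds even if the decision maker sees the sensor's state at no cost. The upper bound for $M\ge2$ uses a deterministic sensor that makes at most two threshold comparisons per observation.

### D. The Exact Constant

Define
$$K(\epsilon)=(1-\epsilon)\inf_{\mu:\ \eta_\mu<\epsilon}\frac{1-J_\mu/I}{\epsilon-\eta_\mu}.$$
By Lemma 2 and the choice $\mu\equiv0$, we have $0<K(\epsilon)\le(1-\epsilon)/\epsilon$.

**Theorem III.2.** *Suppose that Assumption 1 holds, that $\kappa=\infty$, and that*
$$\lim_{x\downarrow0}\frac{H(tx)}{H(x)}=t\qquad\text{for every }t>0.\tag{20}$$
*Then $\Delta_M\sim K(\epsilon)\Psi_M$ for every $\epsilon\in(0,1)$ and every fixed $M\ge2$.*

*Proof.* **Upper bound.** Fix $\mu$ with $\eta_\mu<\epsilon$, and put $\omega=(\epsilon-\eta_\mu)/(1-\epsilon)$. Fix also $\omega'\in(0,\omega)$ and $B>0$. Choose positive constants $t_i$ such that
$$t_1\cdots t_{M-1}=\omega',\qquad\sum_{i=1}^{M-1}t_1\cdots t_i\le\omega.$$
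This is possible because all partial products except the last can be made small. Define the ladder recursively by
$$y_M=B/n,\qquad x_i=\beta(t_i\alpha(y_{i+1}))\quad(i<M),\qquad y_i=x_i\quad(1<i<M).$$
These numbers tend to zero, so they are valid parameters for large $\gamma$.

Lemma 1 gives $U':=\sum_{i\ge2}U_i\le\omega U_1$. This is equivalent to $\eta_\mu U_1+U'\le\epsilon(U_1+U')$, so the scheme is admissible.

By (2), $\beta(t\alpha(y))$ lies between $tH(y)$ and $H(ty)$. It is therefore asymptotic to $tH(y)$ as $y\downarrow0$. Repeated use of (20) and monotonicity gives $x_1\sim\omega'B/\Psi_M$. Condition (20) also implies $H(x)=x^{1-o(1)}$ as $x\downarrow0$. Hence $\Psi_M=n^{1-o(1)}$, while $\Psi_M=o(n)$ by (3).

Summing (5) gives $V_1\le(M-1+BV/n)/x_1$. Inserting this in (6) shows first that $V\le(1+o(1))n$, and then that
$$\limsup\frac{\Delta_M}{\Psi_M}\le\Big(1-\frac{J_\mu}I\Big)\frac{M-1+B}{B\omega'}.$$
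Let $B\to\infty$ and $\omega'\uparrow\omega$, and take the infimum over $\mu$.

**Lower bound.** Fix $\delta\in(0,1/4)$. Take admissible schemes with $\gamma\to\infty$ along which $(\mathcal D_P-n)/\Psi_M$ tends to $\liminf\Delta_M/\Psi_M$. This limit is finite, so (12) gives
$$\sum_i\lambda_iv_i=O(\Psi_M).\tag{21}$$
We pass to subsequences freely.

*Step 1: one state accounts for almost all the silence.* Since $\Psi_{M-1}/\Psi_M\to\infty$, the bounds (17) and (21) force $k_0=1$ for large $\gamma$. Thus $u_1\ge\chi$ and $r_1=O(\Psi_M)$, whereas $r_2/\Psi_M\to\infty$ by Lemma 4.

For $i\ge2$, it follows that $\lambda_iu_i\le\lambda_iv_i/r_2\to0$. If $u_i\sigma_i\ge s>0$ along a subsequence, then $\lambda_iu_i\ge s\,b_M(s)>0$, a contradiction. So $u_i\sigma_i\to0$ for $i\ge2$, and (8) gives
$$u_1\sigma_1\ge1-\epsilon-o(1).\tag{22}$$

*Step 2: the post-change occupation of that state.* By Lemma 4(b), we may assume that the limits
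$$u_*=\lim u_1,\qquad\pi_k=\lim\Psi_{M-k+1}/r_k$$
exist and are finite. Step 1 gives $\pi_1>0$.

Suppose that $k<M$ and $\pi_k>0$. Then $r_k=O(\Psi_2)=o(n)$, so (14) applies. Divide it by $H(1/\Psi_{M-k})=1/\Psi_{M-k+1}$. By (20) and monotonicity, the limit of the resulting inequality is $\pi_k\le\pi_{k+1}$. Hence $0<\pi_1\le\pi_M$.

Next,
$$(1-2\delta)n\le\sum_iv_i\le r_1+(1-u_1)r_M.$$
Dividing by $r_M$ and using $r_1/r_M\to0$ gives $(1-2\delta)\pi_M\le1-u_*$. Therefore $u_*<1$, and
$$\lim\frac{v_1}{\Psi_M}=\frac{u_*}{\pi_1}\ge(1-2\delta)\frac{u_*}{1-u_*}.\tag{23}$$

*Step 3: that state acts as a memoryless censor.* For $k=1$, the flow in (13) is $g=r_1u_1(1-q_{11})\le r_1$. So
$$\chi(1-q_{11})\le H(r_1/r_2)+C/n^2\to0,$$
and $1-p_{11}\le\alpha(1-q_{11})\to0$.

The memoryless rule $\mu=1-\varphi_{11}$ thus has rate $\eta_\mu=1-\sigma_1+o(1)$. We may assume that $\eta_\mu\to\eta_*$. By (22), $u_*(1-\eta_*)\ge1-\epsilon$. Since $u_*<1$, this gives
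$$\eta_*<\epsilon,\qquad\frac{u_*}{1-u_*}\ge\frac{1-\epsilon}{\epsilon-\eta_*}.$$
By the definition of $K(\epsilon)$, for large $\gamma$,
$$\lambda_1\ge\lambda(\varphi_{11})=I-J_\mu\ge IK(\epsilon)\frac{\epsilon-\eta_\mu}{1-\epsilon}.$$
Combining the last two displays with (23) and (12), we obtain
$$\liminf\frac{\Delta_M}{\Psi_M}\ge(1-\delta)(1-2\delta)K(\epsilon).$$
Let $\delta\downarrow0$. ∎

**Remark 3.** Maximizing $J_\mu$ at a given rate is the problem studied in [1]. Its solution reappears here as the rule for the bottom state, at a rate smaller than $\epsilon$.

When $L$ is unbounded above, such a rule strictly improves on a completely silent bottom state. For $\mu=\mathbf 1_{\{L>a\}}$ with $a>1$, we have $J_\mu\ge\eta_\mu(a\ln a-a+1)$. For large $a$ this exceeds $I\eta_\mu/\epsilon$, and hence $K(\epsilon)<(1-\epsilon)/\epsilon$.

### E. The Memory Needed for a Bounded Excess

By Theorem III.1 and (3), no fixed number of states keeps $\Delta_M$ bounded. Define
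$$M^*(\gamma)=\min\{M:\Psi_M\le4\}.$$

**Theorem III.3.** *Suppose that Assumptions 1 and 2 hold, and fix $\epsilon,\delta\in(0,1)$. As $\gamma\to\infty$, $\Delta_M$ is bounded above uniformly over $M\ge(1+\delta)M^*$, and tends to infinity uniformly over $M\le(1-\delta)M^*$.*

*Proof.* By concavity, $H(y)\ge\kappa_0y$ for $y\le1/4$. Hence $M^*=O(\ln n)$, and $\Psi_M\ge\kappa_0^{M^*-1-M}$ for $M<M^*$. Also $M^*\to\infty$ by (3). If $M\le(1-\delta)M^*$, then (16) and Lemma 2 give
$$\Delta_M\ge c\,(M^*)^{-C}\kappa_0^{\delta M^*-1}-C\to\infty.$$

For the upper bound, choose $a<1$ in the definition of $G$ so close to 1 that $a^2(a^2\kappa_0)^\delta\ge1$. By (19), $G^{M^*-1}(1/n)\ge a^{2M^*}/4$. Moreover, $G(y)\ge\min\{1/4,a^2\kappa_0y\}$ for $y\le1/4$. Thus $G^{M-1}(1/n)=1/4$ whenever $M\ge(1+\delta)M^*$. The bound (18), which holds for all $M\ge2$, completes the proof. ∎

## IV. Examples

The following examples can be evaluated analytically. Each satisfies Assumptions 1 and 2.

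*Example 1 (Gaussian mean shift).* Let $P=\mathcal N(0,1)$ and $Q=\mathcal N(m,1)$ with $m>0$, and let $\bar\Phi$ be the standard normal tail. Both ROC curves map $\bar\Phi(z)$ to $\bar\Phi(z-m)$. Hence
$$\Psi_M=1\big/\bar\Phi\big(\bar\Phi^{-1}(1/n)-2(M-1)m\big).$$
We have $\bar\Phi(z-a)/\bar\Phi(z)\sim e^{az-a^2/2}$ as $z\to\infty$, and $\bar\Phi^{-1}(x)=\sqrt{2\ln(1/x)}+o(1)$ as $x\downarrow0$. These estimates verify (20), and Theorem III.2 gives the formula stated in the introduction.

*Example 2 (exponential scale change).* Let $P$ and $Q$ be exponential, and let $\rho<1$ be the ratio of the smaller mean to the larger. One ROC curve is $x^\rho$ and the other is $1-(1-x)^{1/\rho}$. So $H(x)\asymp x^\rho$ near zero, and
$$\Delta_M\asymp(\ln\gamma)^{\rho^{M-1}}.$$
If the mean doubles, the optimal excess has order $\ln\gamma$ with no memory, $(\ln\gamma)^{1/2}$ with one bit, and $(\ln\gamma)^{1/8}$ with two bits.

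*Example 3 (bounded log-likelihood ratio).* Suppose that $\kappa<\infty$. For instance, if $P$ is uniform on $[0,1]$ and $Q$ has density $x+1/2$, then $\kappa=3$. Every fixed memory now leaves a first-order loss. By (16) and Lemma 2, the lower and upper limits of $\Delta_M/n$ as $\gamma\to\infty$ are both $\kappa^{-M+o(M)}$ as $M\to\infty$.

Iterating $H$ in each case also gives the threshold of Theorem III.3.

| Model | Order of $\Delta_M$ for fixed $M$ | $M^*$ to first order |
|---|---|---|
| Gaussian shift | $\ln\gamma\cdot e^{-2(M-1)m\sqrt{2\ln\ln\gamma}}$ | $\sqrt{2\ln\ln\gamma}/(2m)$ |
| Exponential scale | $(\ln\gamma)^{\rho^{M-1}}$ | $\ln\ln\ln\gamma/\ln(1/\rho)$ |
| Bounded $\ell$ | $\ln\gamma$ | $\ln\ln\gamma/\ln\kappa$ |

## V. Conclusion and Future Work

Under Assumption 1 and for a fixed energy budget, each additional state of a time-invariant sensor improves the excess delay by one application of the map $H$, up to constant factors. A ladder of threshold tests attains this improvement, and no other design exceeds it. When the log-likelihood ratio is unbounded, the first-order loss of the sensor in [1] disappears with a single bit of memory.

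The results here do not give the leading constant for exponential observations, or the exact first-order loss at fixed $M\ge2$ when the log-likelihood ratio is bounded. Sensors with a clock and networks of finite-state sensors are also outside their scope.
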